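# Online Newton's Methods with Optimal Drift Tolerance for Separable Equality-constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online optimization of separable, possibly non-convex losses under time-varying linear equality constraints, as in network flow. Existing online Newton methods require the optimum to move by at most a constant in Euclidean norm per round. If all $n$ arcs of a network fluctuate, each may then move by only $O(n^{-1/2})$. We ask how much drift can really be tolerated. For deterministic methods making a fixed number $N$ of gradient and Hessian evaluations per round, the answer is $\Theta(n^{-1/(2N+2)})$ per arc. Below this level, a clipped Newton method has $O(V_T+1)$ dynamic regret and constraint violation. Above it, every such method suffers linear regret even though the total variation $V_T$ stays bounded. We obtain the exponent for every $\ell_q$ norm. Tolerating a constant drift takes one evaluation per round if $q\le4$, $\Theta(\log\log n)$ evaluations if $4<q<\infty$, and $\Theta(\log n/\log\log n)$ if $q=\infty$. Finally, a network example shows that projecting before the Newton step loses a polynomial factor.

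## I. Introduction

In online optimization, an agent commits to a decision before it learns the loss and the constraints of the round. Dynamic regret compares its losses with those of the round optima [2], and constraint violation adds up its infeasibility. Both are usually bounded in terms of the total variation $V_T$ of the optima.

Newton's method achieves $O(V_T+1)$ regret without convexity [3]. Lupien and Lesage-Landry [1] extended it to time-varying linear equality constraints. Their algorithm, OPEN-M, projects the last decision onto the new feasible set and then takes one Newton step. Such guarantees are local, so they also limit the *drift*, the displacement of the optimum in a single round.

In [1], [3], the Euclidean norm of the drift must be at most a constant. Multi-step Newton methods [4] and the later online interior-point methods [5] also limit the variation in Euclidean or Hessian-weighted norms, and Newton tracking on networks is analysed in the Euclidean norm as well [6]. Yet the application in [1] is a flow problem in which every load and every arc cost changes at every round. A Euclidean condition then allows a drift of order $n^{-1/2}$ per arc, which vanishes as the network grows. Size-independent sensitivity bounds exist for graph-structured problems [7]. They assume a uniform constraint qualification, which incidence matrices generally lack, and they do not address the number of evaluations.

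In this work, we determine the tolerable drift for separable losses. The table gives some values of its order in the $\ell_q$ norm.

| | $q=4$ | $q=8$ | $q=\infty$ |
|---|---|---|---|
| OPEN-M | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-1/2}$ |
| This work, one evaluation | $1$ | $n^{-1/8}$ | $n^{-1/4}$ |
| This work, two evaluations | $1$ | $n^{-1/16}$ | $n^{-1/6}$ |

Our upper bounds hold for arbitrary time-varying constraint matrices. For every $q>4$ and every fixed number of evaluations, we prove a matching lower bound for all deterministic algorithms. It holds on a fixed network.

Several tools are borrowed. Bounding a Newton error by an $\ell_4$ norm is standard for interior-point methods [9]. Sup-norm trust regions and models modified outside a box appear in [10], [11]. Lower bounds that reveal one layer of an instance per query go back to [12], and [13] gives second-order versions. The network of Section V is a known bad case for electrical flows [14]. To our knowledge, the drift exponents, the method attaining them, and the recursive construction proving their optimality are new.

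## II. Background

### A. Problem definition

At round $t=0,1,\dots,T$, the problem is

$$
\min_{\mathbf x\in\mathbb R^n}\ f_t(\mathbf x)=\sum_{i=1}^n f_{t,i}(x_i)\qquad\text{s.t.}\quad \mathbf A_t\mathbf x=\mathbf b_t. \tag{1}
$$

Each $f_{t,i}$ is twice continuously differentiable, and $\mathbf A_t\in\mathbb R^{p\times n}$ has rank $p<n$. An instance specifies a global minimizer $\mathbf x_t^*$ for each round. We do not assume that it is unique. Norms without a subscript are Euclidean. Define

$$
R_{\rm d}(T)=\sum_{t=1}^T\big[f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big],\qquad
{\rm Vio}(T)=\sum_{t=1}^T\|\mathbf A_t\mathbf x_t-\mathbf b_t\|,
$$

and $V_T=\sum_{t=1}^T\|\mathbf x_t^*-\mathbf x_{t-1}^*\|$. The *$\ell_q$ drift* is $\max_t\|\mathbf x_t^*-\mathbf x_{t-1}^*\|_q$.

An *$N$-evaluation algorithm*, $N\ge1$, plays $\mathbf x_t$ and receives $\mathbf A_t,\mathbf b_t$. It then chooses $N$ points of $\mathbb R^n$, one after another, and learns the value, gradient and Hessian of $f_t$ at each. Its memory and computation are unrestricted. OPEN-M is a one-evaluation algorithm.

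### B. Preliminaries

Given a point $\mathbf z$, a vector $\mathbf g$ and a symmetric matrix $\mathbf H$, consider the following system in $(\mathbf y,\boldsymbol\nu)$:

$$
\begin{bmatrix}\mathbf H&\mathbf A_t^\top\\ \mathbf A_t&0\end{bmatrix}
\begin{bmatrix}\mathbf y-\mathbf z\\ \boldsymbol\nu\end{bmatrix}
=-\begin{bmatrix}\mathbf g\\ \mathbf A_t\mathbf z-\mathbf b_t\end{bmatrix}. \tag{2}
$$

When $\mathbf g=\nabla f_t(\mathbf z)$ and $\mathbf H=\nabla^2f_t(\mathbf z)$, we write $\mathbf y=\Phi_t(\mathbf z)$. This is the infeasible-start Newton step [8, Section 10.3]. OPEN-M applies $\Phi_t$ to the projection of $\mathbf x_t$ onto the feasible set.

For $q\in[4,\infty]$, set

$$
\sigma=\frac12-\frac1q,\qquad \lambda=\frac{q-4}{q-2},\qquad
\Lambda=2+\sum_{j=1}^{N-1}\lambda^j,\qquad
\alpha=\frac{\sigma\lambda^N}{\Lambda}, \tag{3}
$$

with $\lambda=1$ when $q=\infty$. Note that $\sigma\lambda=1/2-2/q$. The tolerable drift will be of order $n^{-\alpha}$. We have $\alpha=0$ for $q=4$ and $\alpha=1/(2N+2)$ for $q=\infty$.

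### C. Assumptions

Let the columns of $\mathbf F_t$ be an orthonormal basis of $\ker\mathbf A_t$. The following assumptions hold at all rounds, with positive constants $h,L,\beta,l$.

**Assumption 1.** $\|(\mathbf F_t^\top\nabla^2f_t(\mathbf x_t^*)\mathbf F_t)^{-1}\|\le1/h$.

**Assumption 2.** If $|s-x_{t,i}^*|\le\beta$, then $|f_{t,i}''(s)-f_{t,i}''(x_{t,i}^*)|\le L|s-x_{t,i}^*|$.

**Assumption 3.** If $\|\mathbf x-\mathbf x_t^*\|_\infty\le\beta$, then $|f_t(\mathbf x)-f_t(\mathbf x_t^*)|\le l\|\mathbf x-\mathbf x_t^*\|$.

For separable losses, Assumptions 2 and 3 follow from their counterparts in [1]. In place of Assumption 1, [1] bounds the inverse of the full Hessian. That bound implies Assumption 1 for convex losses, but not in general: $x_1^2-x_2^2$ has zero reduced Hessian on the line $x_1=x_2$. We therefore assume the reduced bound directly. Throughout,

$$
\gamma=\min\{\beta,\,h/(2L)\},\qquad \delta=\gamma/48 .
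$$

**Definition 1.** Fix $n,h,L,\beta$. An algorithm *tolerates* $\ell_q$ drift $\overline v$ if, for every $l$, it has $R_{\rm d}(T)=O(V_T+1)$ uniformly over all $T$ and all instances that satisfy Assumptions 1–3, start from $\mathbf x_0=\mathbf x_0^*$, and have $\ell_q$ drift at most $\overline v$.

### D. Newton identities

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. If $\|\mathbf H-\nabla^2f_t(\mathbf x_t^*)\|\le h/2$, then (2) has a unique solution, and*

$$
\mathbf y-\mathbf x_t^*=\mathbf G\big[\mathbf H(\mathbf z-\mathbf x_t^*)-\mathbf g+\nabla f_t(\mathbf x_t^*)\big], \tag{4}
$$

*where $\mathbf G=\mathbf F_t(\mathbf F_t^\top\mathbf H\mathbf F_t)^{-1}\mathbf F_t^\top$ satisfies $\|\mathbf G\|\le2/h$. Moreover, if $\|\mathbf z-\mathbf x_t^*\|_\infty\le\gamma$, then $\Phi_t(\mathbf z)$ is defined and*

$$
\|\Phi_t(\mathbf z)-\mathbf x_t^*\|\le\frac{3}{2\gamma}\,\|\mathbf z-\mathbf x_t^*\|_4^2. \tag{5}
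$$

*Proof.* The smallest singular value of $\mathbf F_t^\top\mathbf H\mathbf F_t$ is at least $h/2$. Since $\mathbf A_t$ has full row rank, the matrix in (2) is invertible. Its second block row makes $\mathbf y$ feasible, so $\mathbf y-\mathbf x_t^*$ lies in the range of $\mathbf F_t$. Multiplying the first block row by $\mathbf F_t^\top$ and using $\mathbf F_t^\top\nabla f_t(\mathbf x_t^*)=\mathbf 0$ gives (4).

Now let $\mathbf e=\mathbf z-\mathbf x_t^*$ with $\|\mathbf e\|_\infty\le\gamma$. The Hessians are diagonal, so $\|\nabla^2f_t(\mathbf z)-\nabla^2f_t(\mathbf x_t^*)\|\le L\gamma\le h/2$. The $i$th entry of the bracket in (4) is

$$
\int_{x_{t,i}^*}^{z_i}\big[f_{t,i}''(z_i)-f_{t,i}''(s)\big]\,{\rm d}s .
$$

By Assumption 2, its magnitude is at most $\frac32Le_i^2$. Hence $\|\Phi_t(\mathbf z)-\mathbf x_t^*\|\le(3L/h)\|\mathbf e\|_4^2$, which implies (5). ∎

## III. Online Clipped Equality-constrained Newton's Method

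### A. A given number of evaluations

Inequality (5) already handles constant $\ell_4$ drift. For $q>4$, a Newton step can concentrate many small errors on a few coordinates. We limit this effect by returning each intermediate point to a set known to contain the optimum. Let

$$
r=\delta n^{-\alpha},\qquad \mathcal S=\{\mathbf u+\mathbf w:\ \|\mathbf u\|_q\le r,\ \|\mathbf w\|\le\delta\}.
$$

The first summand accounts for the new drift, and the second for the error left by the previous round. We write $\Pi$ for Euclidean projection.

> **Algorithm 1: Online Clipped Equality-constrained Newton's Method (OCEN-M)**
>
> **Initialization:** a point $\mathbf x_0$ with $\|\mathbf x_0-\mathbf x_0^*\|\le\delta$.
>
> **For** $t=0,1,\dots,T$:
> 1. Play $\mathbf x_t$, receive $\mathbf A_t,\mathbf b_t$, and set $\mathbf z^0=\mathbf x_t$.
> 2. For $j=1,\dots,N$, set $\mathbf y^j=\Phi_t(\mathbf z^{j-1})$ and $\mathbf z^j=\mathbf x_t+\Pi_{\mathcal S}(\mathbf y^j-\mathbf x_t)$.
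> 3. Set $\mathbf x_{t+1}=\mathbf y^N$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $\mathbf x_t^*-\mathbf x_t\in\mathcal S$. Then*

$$
\|\mathbf x_{t+1}-\mathbf x_t^*\|\le\min\big\{\delta,\ \tfrac18\|\mathbf x_t-\mathbf x_t^*\|\big\}. \tag{6}
$$

*Proof.* Measure lengths in units of $\gamma$, so that $\delta=1/48$. Let $E_0=\|\mathbf x_t-\mathbf x_t^*\|$ and $E_j=\|\mathbf y^j-\mathbf x_t^*\|$ for $j\ge1$. Fix $j<N$ and put $\mathbf e=\mathbf z^j-\mathbf x_t^*$.

The set $\mathcal S$ is closed, convex and symmetric, and $\mathbf x_t+\mathcal S$ contains both $\mathbf z^j$ and $\mathbf x_t^*$. Hence $\|\mathbf e\|\le E_j$ and $\mathbf e\in2\mathcal S$. In particular $\|\mathbf e\|_\infty\le4\delta=1/12$. Since $\|\mathbf e\|_4^2\le\|\mathbf e\|_\infty\|\mathbf e\|$, Lemma 1 gives

$$
E_{j+1}\le E_j/8. \tag{7}
$$

It remains to prove $E_N\le\delta$.

Write $\mathbf e=\mathbf u+\mathbf w$ with $\|\mathbf u\|_q\le2r$ and $\|\mathbf w\|\le2\delta$. We may assume $|u_i|\le|e_i|$, because splitting $e_i$ in the proportions $|u_i|:|w_i|$ increases neither magnitude. Hölder's inequality gives

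$$
\|\mathbf u\|_4^2\le\|\mathbf u\|^\lambda\|\mathbf u\|_q^{2-\lambda}\le E_j^\lambda(2r)^{2-\lambda}.
$$

Using $\|\mathbf e\|_4^2\le2\|\mathbf u\|_4^2+2\|\mathbf w\|^2$ in (5), we obtain

$$
E_{j+1}\le3(2r)^{2-\lambda}E_j^\lambda+\delta/4. \tag{8}
$$

Suppose $E_N>\delta$. By (7), every $E_j$ exceeds $\delta$, so the last term of (8) is at most $E_{j+1}/4$. With $Y_j=E_j/(2r)$, this yields $Y_{j+1}\le8rY_j^\lambda$. Also $8\delta<E_0\le rn^\sigma+\delta$, so $Y_0\le n^\sigma$. Iterating and using (3),

$$
E_N\le2r(8r)^{\Lambda-1}n^{\sigma\lambda^N}=\tfrac14(8\delta)^\Lambda\le\tfrac1{144}<\delta,
$$

a contradiction. ∎

**Theorem 1.** *Let $q\in[4,\infty]$ and $N\ge1$. Suppose Assumptions 1–3 hold and:*

1. *$\|\mathbf x_0-\mathbf x_0^*\|\le\delta$;*
2. *the $\ell_q$ drift is at most $\delta n^{-\alpha}$.*

*Then, with $\overline a=\max_t\|\mathbf A_t\|$, OCEN-M satisfies*

$$
R_{\rm d}(T)\le\frac{8l}{7}(V_T+\delta),\qquad {\rm Vio}(T)\le\frac{8\overline a}{7}(V_T+\delta). \tag{9}
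$$

*Proof.* The hypothesis of Lemma 2 holds at $t=0$. If it holds at $t$, then (6) and the drift bound give

$$
\mathbf x_{t+1}^*-\mathbf x_{t+1}=(\mathbf x_{t+1}^*-\mathbf x_t^*)+(\mathbf x_t^*-\mathbf x_{t+1})\in\mathcal S .
$$

It therefore holds at all rounds. Put $d_t=\|\mathbf x_t-\mathbf x_t^*\|$. By (6), $d_t\le d_{t-1}/8+\|\mathbf x_t^*-\mathbf x_{t-1}^*\|$. Summing gives $\sum_{t=1}^Td_t\le\frac87(V_T+\delta)$.

Since $\|\mathbf x_t-\mathbf x_t^*\|_\infty\le2\delta\le\beta$, Assumption 3 bounds the regret of round $t$ by $ld_t$. Its violation is $\|\mathbf A_t(\mathbf x_t-\mathbf x_t^*)\|\le\overline ad_t$. ∎

**Remark 1.** For $N=1$, the method is simply $\mathbf x_{t+1}=\Phi_t(\mathbf x_t)$. It has no parameters and performs no projection. For $N\ge2$, the clipping is

$$
\Pi_{\mathcal S}(\mathbf d)=\mathbf u+\min\{1,\delta/\|\mathbf d-\mathbf u\|\}(\mathbf d-\mathbf u),
$$

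where $\mathbf u$ is the projection of $\mathbf d$ onto the $\ell_q$ ball of radius $r$. It ignores the equality constraints and takes $O(n)$ operations when $q=\infty$.

### B. Constant drift in every coordinate

Theorem 1 handles a constant $\ell_\infty$ drift with $O(\log n)$ evaluations. Tabulating the second derivatives first saves a factor of $\log\log n$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and each $f_{t,i}''$ is $L$-Lipschitz on $[x_{t,i}^*-\beta,x_{t,i}^*+\beta]$. Let $K$ be a positive integer with $K^K\ge\sqrt n$. There is a deterministic $2K$-evaluation algorithm that satisfies (9) whenever $\|\mathbf x_0-\mathbf x_0^*\|\le\delta$ and the $\ell_\infty$ drift is at most $\delta$.*

*Proof.* By the argument of Theorem 1, it suffices to obtain (6) when $\mathbf x_t^*$ lies in the box $\mathcal B=\mathbf x_t+[-2\delta,2\delta]^n$. Recall that $L\delta\le h/96$.

Cut $[-2\delta,2\delta]$ into $K$ equal intervals and evaluate at $\mathbf x_t+s\mathbf 1$ for each midpoint $s$. This gives step functions $\phi_i$ with $|\phi_i-f_{t,i}''|\le2L\delta/K$ on the sides of $\mathcal B$. Let $\mathbf H$ be one of the Hessians obtained. Then $|\phi_i-H_{ii}|\le4L\delta$ and $\|\mathbf H-\nabla^2f_t(\mathbf x_t^*)\|\le4L\delta\le h/2$.

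Given an evaluation at a point $\mathbf v\in\mathcal B$, define

$$
\hat g_i(\mathbf z)=f_{t,i}'(v_i)+\int_{v_i}^{z_i}\phi_i(s)\,{\rm d}s,\qquad \mathbf z\in\mathcal B .
$$

Let $\Psi(\mathbf z)$ be the projection onto $\mathcal B$ of the solution $\mathbf y$ of (2) with $\mathbf g=\hat{\mathbf g}(\mathbf z)$. By (4), $\Psi$ has Lipschitz constant at most $(2/h)4L\delta\le1/12$, and

$$
\|\Psi(\mathbf x_t^*)-\mathbf x_t^*\|\le\frac2h\cdot\frac{2L\delta}{K}\|\mathbf v-\mathbf x_t^*\|\le\frac{\|\mathbf v-\mathbf x_t^*\|}{24K}.
$$

The fixed point $\mathbf v^+$ of $\Psi$ is determined without further evaluations, and it satisfies $\|\mathbf v^+-\mathbf x_t^*\|\le\|\mathbf v-\mathbf x_t^*\|/(22K)$.

Apply $\mathbf v\mapsto\mathbf v^+$ a total of $K$ times, starting from $\mathbf x_t$, and call the result $\mathbf x_{t+1}$. The initial error is at most $2\delta\sqrt n$, and it shrinks by a factor $(22K)^K\ge22\sqrt n$. This gives (6). ∎

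## IV. Limits of Online Second-order Methods

We now show that the exponent $\alpha$ cannot be improved.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $q\in(4,\infty]$, let $h,L,\beta>0$, and suppose $CN^4n^{-\alpha}\le1$. Then there are a connected network with $n$ arcs and positive constants $l,V,c,c'$ such that, for every deterministic $N$-evaluation algorithm and every $T$, some instance satisfies:*

1. *$\mathbf A_t$ is the incidence matrix of the network with one row deleted, $\mathbf b_t=\mathbf 0$, and $\mathbf x_0=\mathbf x_0^*$;*
2. *Assumptions 1–3 hold, and $|f_{t,i}'''|\le L$ everywhere;*
3. *the $\ell_q$ drift is at most $CN^4n^{-\alpha}h/L$, and $V_T\le V$;*
4. *$R_{\rm d}(T)\ge cT-c'$.*

The rescaling $f\mapsto(h^3/L^2)f(L\,\cdot/h)$ reduces the theorem to $h=L=1$, which we assume from now on.

The network has $N$ layers below one distinguished arc. Each evaluation uncovers only one more layer, so the optimal flow on the distinguished arc can move undetected. Once it has moved far enough, it is hidden among several local minima.

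Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\kappa\ge1$ bound the absolute second and third derivatives of $s\,\omega(s)$.

### A. Costs with several wells

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. For an integer $M\ge1$, put $W=C_0M^2$, $\theta_i=5Wi$ and $Q=25M^2W^2$. There are smooth functions $g_0,\dots,g_M$ that vanish near $0$ and have third derivatives bounded by $1$, such that for $1\le i\le M$:*

1. *$g_0\ge-Q$, and $g_i=g_0$ outside $J_i=[\theta_i-2W,\theta_i+2W]$;*
2. *$\theta_i$ minimizes $g_0(s)+s^2/2$, with value $0$;*
3. *$\theta_i$ minimizes $g_i(s)+s^2/2$, with value $-4Q$;*
4. *on $[\theta_i-W,\theta_i+W]$, both $g_0$ and $g_i$ have second derivative $1$.*

*Proof.* Let $\omega_i(s)=\omega((s-\theta_i)/W)$, and define

$$
g_0(s)=\sum_{i=1}^M\omega_i(s)\big[(s-\theta_i)^2-s^2/2\big],\qquad g_i=g_0-4Q\omega_i .
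$$

The intervals $J_i$ are disjoint and lie in $[3W,7MW]$, which gives the first item. The other three follow from

$$
g_0(s)+\frac{s^2}2=\sum_i\omega_i(s)(s-\theta_i)^2+\Big(1-\sum_i\omega_i(s)\Big)\frac{s^2}2\ge0 .
$$

On each $J_i$, each of the functions is $\omega_i$ times a quadratic whose value, slope and curvature are $O(M^2W^2)$, $O(MW)$ and $1$. By the Leibniz rule, its third derivative is $O(M^2/W)$. This is at most $1$ when $C_0$ is large. ∎

In the rest of this section, $M=2N+2$.

### B. The network

A *cell* is a two-terminal network consisting of one arc, its *head*, in parallel with a *body*.

- The body of a level-$0$ cell is a single arc.
- For $j\ge1$, the body of a level-$j$ cell consists of $k_j$ parallel chains. Each chain has $2k_j$ cells of level $j-1$ in series. These are the *children* of the cell.

The cells of each chain are grouped into pairs of *twins*. All arcs point from the first terminal towards the second. The network is a single level-$N$ cell, the *root*. If $m_j$ is the number of level-$j$ cells, then $m_N=1$ and $m_{j-1}=2k_j^2m_j$.

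For a large absolute constant $C_1\ge1$, set $C=41C_1$ and

$$
\tau=n^{-\alpha},\qquad \varepsilon=C_1N^2\tau,\qquad \rho_j=\varepsilon m_j^{-1/q}.
$$

Put $B_j=5N\rho_j$ for $j<N$, and $B_N=\theta_M$. The hypothesis of Theorem 3 gives $\tau\le1/2$ and $\rho_j\le\varepsilon\le1$.

**Lemma 4.** *The positive integers $k_1,\dots,k_N$ can be chosen so that the network has at most $n$ arcs and*

$$
k_j\rho_{j-1}^2\ge2\kappa B_j,\qquad 1\le j\le N. \tag{10}
$$

*Proof.* Define $\mu_0=n$ and $\mu_j^\sigma=\tau\mu_{j-1}^{\sigma\lambda}$ for $1\le j<N$. By (3),

$$
\mu_{N-1}^{\sigma\lambda}=\tau^{\Lambda-2}n^{\sigma\lambda^N}=\tau^{-2}.
$$

Since $0<\sigma\lambda\le\sigma\le1/2$ and $\tau\le1/2$, we have $\mu_{N-1}\ge16$. Downward induction then gives $\mu_{j-1}\ge4\mu_j$.

For $j=N,\dots,1$, let $k_j$ be the largest integer with $2k_j^2m_j\le\mu_{j-1}/3$. The preceding bounds give $k_j\ge1$. Since $2k_j$ is not admissible,

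$$
\mu_{j-1}/12\le m_{j-1}\le\mu_{j-1}/3 .
$$

The number of arcs is $m_0+\sum_{j=0}^Nm_j\le3m_0\le n$. Furthermore,

$$
k_j\rho_{j-1}^2=\frac{\varepsilon^2m_{j-1}^{\sigma\lambda}}{\sqrt{2m_j}}\ge\frac{\varepsilon^2\mu_{j-1}^{\sigma\lambda}}{5\sqrt{m_j}} .
$$

For $j<N$, we have $\mu_{j-1}^{\sigma\lambda}\ge m_j^\sigma/\tau$, so the right side is at least $C_1N^2\rho_j/5$. For $j=N$, it equals $C_1^2N^4/5$, while $B_N=5C_0M^3\le320C_0N^3$. Both cases give (10) when $C_1$ is large. ∎

We add pendant arcs of cost $s^2/2$ until there are exactly $n$ arcs. They carry no flow at any feasible point.

### C. Hiding the flow on one arc

Assign to each level-$j$ cell $c$ an *amplitude* $a_c\in[-B_j,B_j]$, with opposite amplitudes for twins. We define, from the root downwards, a total flow $I_c$, a cost perturbation $\eta_c$, a head flow $\xi_c$ and a body flow $y_c$. At the root, $I_c=\eta_c=0$. For a level-$j$ cell $c$ and each child $c'$,

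$$
\xi_c=a_c+\frac{I_c-\eta_c}2,\qquad y_c=I_c-\xi_c,\qquad I_{c'}=\frac{y_c}{k_j},\qquad \eta_{c'}=\frac{2a_c}{k_j}. \tag{11}
$$

These flows form a circulation, which we call $\mathbf x^a$.

Let $f^a$ be the separable loss with the following arc costs. The root head costs $s^2/2$. The body of a level-$0$ cell $c$ costs $s^2/2+2a_cs$. The head of a cell $c$ of level $j<N$ costs

$$
\frac{s^2}2+\eta_c\,(s-a_c)\,\omega\Big(\frac{s-a_c}{\rho_j}\Big). \tag{12}
$$

**Lemma 5.** *The arc costs of $f^a$ are convex and have third derivatives bounded by $1$. The point $\mathbf x^a$ minimizes $f^a$ over circulations, and $\nabla^2f^a(\mathbf x^a)$ is the identity. The flow on the root head equals the root amplitude, and the remaining coordinates of $\mathbf x^a$ have $\ell_q$ norm at most $20N^2\varepsilon$.*

*Proof.* We first show that every cell of level $j<N$ satisfies

$$
|I_c|,\ |\eta_c|\le\rho_j^2/\kappa,\qquad |\xi_c|,\ |y_c|\le2B_j. \tag{13}
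$$

The second pair of bounds holds at the root. By (10) and (11), the second pair at a cell implies the first pair at its children. The first pair at a cell implies the second at the same cell, because $\rho_j^2\le B_j$. This proves (13) by downward induction.

The second and third derivatives of the last term of (12) are therefore at most $\rho_j$ and $1$ in magnitude. So the cost is convex and has the required smoothness. Also $|\xi_c-a_c|\le\rho_j$. Hence, at $\xi_c$, the cost has first derivative $\xi_c+\eta_c$ and second derivative $1$.

By convexity, optimality follows if the marginal costs at $\mathbf x^a$ are differences of node potentials. Put

$$
U_c=\xi_c+\eta_c=a_c+\frac{I_c+\eta_c}2=y_c+2a_c .
$$

We claim that each cell has such potentials, with drop $U_c$ between its terminals. Its head has marginal cost $U_c$. At level $0$, so does its body. At level $j\ge1$, twin amplitudes cancel, so by induction the drop along each chain is

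$$
\sum_{c'}U_{c'}=2k_j\cdot\frac{y_c+2a_c}{2k_j}=U_c .
$$

The head and all chains thus have the same drop, which proves the claim.

Finally, (13) bounds the $\ell_q$ norm of the remaining coordinates by $\sum_{j<N}(2m_j)^{1/q}\,2B_j\le20N^2\varepsilon$. ∎

**Lemma 6.** *For every deterministic rule for choosing $N$ evaluation points, there are amplitudes for the non-root cells such that the $N$ answers for $f^a$ are the same for every root amplitude in $[-B_N,B_N]$. The level-$j$ amplitudes can be taken in $\{5\rho_j i: i\in\mathbb Z,\ |i|\le N\}$.*

*Proof.* Call the evaluation points $\mathbf z^1,\dots,\mathbf z^N$, and let $z_c^i$ be the coordinate of $\mathbf z^i$ on the head of $c$. For $j=0,\dots,N-1$, once $\mathbf z^{j+1}$ has been named, we fix the level-$j$ amplitudes so that

$$
|z_c^i-a_c|>2\rho_j\qquad\text{for all level-}j\text{ cells }c\text{ and all }i\le j+1. \tag{14}
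$$

This is possible. A pair of twins has $2N+1$ candidate amplitudes, spaced $5\rho_j$ apart. It is subject to at most $2N$ conditions, and each excludes at most one candidate.

We now answer at $\mathbf z^{j+1}$. By (11) and (12), the cost of a head depends only on the amplitudes of its cell and of that cell's parent. Hence the costs of the level-$0$ bodies and of the heads below level $j$ are already determined, and we report them truthfully.

For all other arcs, we answer as if the cost were $s^2/2$. This is correct for the root head and the pendant arcs. For a head of level $j'$ with $j\le j'<N$, condition (14) at level $j'$ makes the last term of (12) vanish near $z_c^{j+1}$, whatever $\eta_c$ turns out to be. All answers are therefore correct, and none used the root amplitude. ∎

### D. Proof of Theorem 3

Let $f_0(\mathbf x)=\|\mathbf x\|^2/2$ and $\mathbf x_0=\mathbf x_0^*=\mathbf 0$. We build $M$ instances in two phases and then select one.

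*First phase.* Let $T_0=\lceil B_N/\varepsilon\rceil$. At rounds $1\le t\le T_0$, instance $i$ uses $f^a$ with root amplitude $t\theta_i/T_0$. The other amplitudes are those given by Lemma 6. By induction on $t$, the algorithm receives the same answers in all $M$ instances. At round $T_0$, the optimal flow on the root head in instance $i$ is $\theta_i$.

*Second phase.* For $0\le i\le M$, let $f^{(i)}$ have cost $g_i$ on the root head and cost $s^2/2$ on every other arc.

View the arcs as unit resistors. By induction on the level, every body has effective resistance $1$ and every cell has effective resistance $1/2$. Thus the cheapest return of a root-head flow $s$ through the root body costs $s^2/2$. It is the electrical flow, given by $\xi_c=y_c=I_c/2$ in non-root cells and $I_{c'}=y_c/k_j$.

Let $\mathbf x^{(i)}$ be this circulation for $s=\theta_i$. By Lemma 3, it minimizes both $f^{(0)}$ and $f^{(i)}$ over circulations, with values $0$ and $-4Q$. Both Hessians there equal the identity. The induction proving (13) also applies to this flow. Hence its coordinates off the root head have $\ell_q$ norm at most $20N^2\varepsilon$.

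Suppose $T>T_0$, and run the algorithm with loss $f^{(0)}$ at all rounds $T_0<t\le T$. Say that a round *visits* $i$ if the root-head coordinate of $\mathbf x_t$, or of one of its $N$ evaluation points, lies in $J_i$. Each round visits at most $N+1=M/2$ indices. So some $i$ is visited in at most half of these rounds.

Select instance $i$. In the second phase, it uses $f^{(0)}$ at the rounds that visit $i$ and $f^{(i)}$ at the others, with $\mathbf x_t^*=\mathbf x^{(i)}$ throughout. Since $g_i=g_0$ outside $J_i$, the algorithm receives the same answers as in the run above and makes the same decisions.

Its loss is at least $-Q$ in every second-phase round, whether or not its decision is feasible. Its regret is therefore at least $-Q$ at a visiting round and at least $3Q$ at any other. The second phase contributes at least $Q(T-T_0)$.

*Remaining conditions.* The optimal flow on the root head moves by at most $\varepsilon$ per round. The other coordinates always have $\ell_q$ norm at most $20N^2\varepsilon$. The drift is thus at most $41N^2\varepsilon=CN^4n^{-\alpha}\le1$. The optimum is constant from round $T_0+1$ on, so $V_T\le(T_0+1)\sqrt n$. Lemmas 3 and 5 give Assumptions 1 and 2 and the bound on third derivatives.

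All pairs $(f_t,\mathbf x_t^*)$ belong to a finite family that depends on neither $T$ nor the algorithm. The losses are smooth, so Assumption 3 holds with a common $l$. They are also bounded below on $\mathbb R^n$. Hence the regret over any initial part of the first phase is bounded below by a constant. This gives $R_{\rm d}(T)\ge QT-c'$ for all $T$ and completes the proof. ∎

**Remark 2.** The answers are unchanged in a neighbourhood of each evaluation point, so Theorem 3 also holds when derivatives of every order are returned. Non-convex losses, and rounds with several minimizers, occur only in the second phase.

### E. Consequences

**Corollary 1.** *Fix $h,L,\beta$, and consider deterministic algorithms as $n\to\infty$.*

1. *For fixed $q\in(4,\infty]$ and $N$, the supremum of the $\ell_q$ drifts tolerated by $N$-evaluation algorithms is $\Theta(n^{-\alpha})$.*
2. *Fix $0<\overline v<\delta$, and restrict to losses with the Lipschitz property of Theorem 2. The least number of evaluations per round needed to tolerate $\ell_q$ drift $\overline v$ is*

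$$
N^*=\begin{cases}
1, & 1\le q\le4,\\[4pt]
(1+o(1))\,\dfrac{\log\log n}{\log\frac{q-2}{q-4}}, & 4<q<\infty,\\[12pt]
\Theta\!\left(\dfrac{\log n}{\log\log n}\right), & q=\infty.
\end{cases}
$$

*Proof.* The first item combines Theorems 1 and 3. For $q\le4$, apply Theorem 1 with the $\ell_4$ norm and use $\|\cdot\|_4\le\|\cdot\|_q$.

For $4<q<\infty$, (3) gives $\alpha=\Theta(\lambda^N)$. Theorem 1 applies once $\alpha\log n\le\log(\delta/\overline v)$. Hence $N^*\le\log\log n/\log(1/\lambda)+O(1)$. For $q=\infty$, Theorem 2 gives the upper bound.

Conversely, since $\overline vL/h\le1$, Theorem 3 forces $CN^4n^{-\alpha}>\overline vL/h$ at $N=N^*$. That is,

$$
\alpha\log n\le4\log N^*+O(1).
$$

Substituting $\alpha=\Theta(\lambda^{N^*})$ for finite $q$, or $\alpha=1/(2N^*+2)$ for $q=\infty$, gives the lower bounds. ∎

## V. Network Flow Example

We compare OPEN-M and OCEN-M on an example whose iterates can be computed exactly. It shows that the weaker tolerance of OPEN-M is caused by its projection and cannot be removed by a better analysis.

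Join a source to a sink by one direct arc and by $k$ disjoint paths of $k$ arcs each, where $k=\lfloor\sqrt{n-1}\rfloor$. Add pendant arcs to reach $n$ arcs. Write $(u;v)$ for the flow with value $u$ on the direct arc and $v$ on every path arc. Take $g_1$, $\theta=\theta_1$ and $Q$ from Lemma 3 with $M=1$. None of them depends on $n$.

At round $0$, every arc costs $s^2/2$ and the demand is $2\theta$. Thus $\mathbf x_0=\mathbf x_0^*=(\theta;\theta/k)$. From round $1$ on, the demand is zero and the direct arc costs $g_1$. The optimum is then $(\theta;-\theta/k)$, with value $-4Q$. The assumptions hold with $h=L=1$. We have $V_T=2\theta$, and the $\ell_q$ drift is

$$
2\theta k^{2/q-1}=O(n^{-\sigma}).
$$

Both methods play $\mathbf x_1=\mathbf x_0^*$, whose loss at round $1$ is $-4Q$.

**OPEN-M.** The point $\mathbf x_1=\nabla f_0(\mathbf x_0^*)$ is orthogonal to all circulations, so its projection is $\mathbf 0$. The gradient vanishes there. The reduced Hessian is positive definite, because every nonzero circulation uses a path arc. OPEN-M therefore stays at $\mathbf 0$, and further Newton steps would not move it. Its regret is $4Q(T-1)$.

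**OCEN-M with $N=1$.** The loss agrees with a single quadratic near both $\mathbf x_1$ and $\mathbf x_1^*$. One step gives $\mathbf x_2=\mathbf x_1^*$, and the regret is $0$.

On the other hand, an $\ell_q$ drift of $\delta n^{-\sigma}$ implies a Euclidean drift of at most $\delta$. Projection does not increase the distance to $\mathbf x_t^*$, so (5) then gives (6) for OPEN-M at every round. The drift tolerated by OPEN-M is therefore exactly of order $n^{-\sigma}$. Omitting the projection gains a factor of order $n^{1/4}$ for every $q\ge4$.

## VI. Conclusion

We determined how the drift tolerance of deterministic online second-order methods scales with the size of a separable equality-constrained problem. With a fixed number $N$ of evaluations per round and $q>4$, it is of order $n^{-\alpha}$, and OCEN-M attains it with $O(V_T+1)$ regret and violation. The norm $\ell_4$ is critical: one Newton step tolerates a constant $\ell_4$ drift, while no bounded number of evaluations tolerates a constant $\ell_q$ drift for any $q>4$.

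The adversary of Lemma 6 must know where the algorithm evaluates. We leave open whether randomized evaluation points can improve the exponent.
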